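# Asymptotically Optimal Privacy-Utility Tradeoff for Memoryless Sources in an Index Coding Guessing Framework

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the guessing framework of Liu, Ding, Sadeghi and Rakotoarivelo. A curator holds independent finite-alphabet sources and makes one broadcast. Users with side information must decode some sources exactly and reach a prescribed guessing gain on the others, and the maximal leakage to an adversary is to be minimized. We prove a one-shot lower bound that is never smaller than the known confusion graph and polymatroidal bounds, and can exceed both by an arbitrarily large factor. For long blocks of memoryless sources, we construct a mechanism that attains it to first order, for all source distributions, thresholds and side information. The optimal leakage rate is therefore the larger of an index coding broadcast rate and the value of a convex program over the almost entropic cone. This characterization is implicit in general. We reduce it to finite convex programs for up to three sources and to a closed form for one user. For every system, the broadcast rate and an explicit Rényi entropy expression determine the leakage rate within a factor of two.

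## I. Introduction

We study a data disclosure problem introduced by Liu, Ding, Sadeghi and Rakotoarivelo [1]. As in index coding [2], [3], one broadcast serves several users, each of whom already holds some of the sources. Each user must recover certain sources without error. For its other unknown sources, it asks that the expected logarithmic gain in its probability of guessing correctly reach a threshold. An adversary with its own side information sees the broadcast, and privacy is measured by maximal leakage [4].

Two incomparable lower bounds on the leakage were given in [1]. One uses the clique number of a confusion graph, and the other uses polymatroids. Later work concentrated on decoding requirements. For zero-error source coding, the optimal leakage is the logarithm of a fractional chromatic number [5], a result that builds on [6]. For index coding with uniform messages, the leakage rate is the broadcast rate of the subproblem unknown to the adversary [7]. Non-sensitive messages are treated in [8]. These works have no guessing thresholds. To our knowledge, the polymatroidal bound of [1] is still the only converse that accounts for them.

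We make three contributions.

1. We derive a lower bound by treating each user's best guess as a further source realization, which all decoders must handle correctly (Theorem 1). Even an explicit relaxation of it dominates the polymatroidal bound of [1] (Theorem 2).
2. We give a matching mechanism for long memoryless blocks (Theorem 3). This characterizes the optimal leakage rate of every system in terms of a broadcast rate and the almost entropic cone.
3. We show that, up to a factor of two, the effect of all guessing thresholds on this rate is captured by one Rényi entropy expression (Theorem 4). We also evaluate the rate exactly for several classes (Corollary 1).

Characterizations through entropy cones are familiar from network coding [9], [10]. Among our tools are the quasi-uniform sets of Chan and Yeung [11] and the strong functional representation lemma of Li and El Gamal [12].

*Notation:* Logarithms are binary, and $[n]=\{1,\dots,n\}$. We write $H_\alpha$ for Rényi entropy and $D(\cdot\|\cdot)$ for relative entropy. For a set function $h$, let $h(S|T)=h(S\cup T)-h(T)$. A *polymatroid* is a monotone submodular set function vanishing on $\emptyset$. A set function is *almost entropic* if it is a limit of functions $S\mapsto H(U_S)$ of finite-valued random vectors. These functions form a closed convex cone of polymatroids [13]. By convexity, the cone contains every function $S\mapsto H(U_S|Z)$.

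## II. System Model and Problem Formulation

The sources $X=(X_1,\dots,X_n)$ are independent. Source $X_j$ has a distribution $p_j$ of full support on a finite alphabet $\mathcal X_j$ with at least two letters. Put $p(x_S)=\prod_{j\in S}p_j(x_j)$. A mechanism is a channel from $X$ to a finite-valued output $Y$. We use $\pi$ for the joint distribution of $(Y,X)$, and for its marginals and conditionals.

**Privacy Metric:** The adversary holds $X_P$ for some $P\subseteq[n]$. With $Q=[n]\setminus P$, the leakage is [1]

$$\mathcal L_{\max}=\log\sum_{y,x_P}\max_{x_Q}\frac{\pi(y,x)}{p(x_Q)}.\tag{1}$$

**Utility Constraints:** Each user $i\in[m]$ partitions $[n]$ into a known set $A_i$, a set $W_i$ to decode, and a set $G_i$ to guess. It requires

$$H(X_{W_i}|Y,X_{A_i})=0,\tag{2}$$

$$H_\infty(X_{G_i})+\mathbb E\log\max_{x_{G_i}}\pi(x_{G_i}|Y,X_{A_i})\ge d_i,\tag{3}$$

where $0\le d_i\le H_\infty(X_{G_i})$. We also allow (3) to be waived for some users. For uniform sources, this is equivalent to $d_i=0$.

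Put $e_i=H_\infty(X_{G_i})-d_i$. If $e_i=0$, then (3) demands exact recovery of $X_{G_i}$. In that case we move $G_i$ into $W_i$ and set $d_i=0$. We assume throughout that this normalization has been made.

Call $B\subseteq[n]$ *closed* if $A_k\subseteq B$ implies $W_k\subseteq B$ for every user $k$. Let $B_i$ be the smallest closed set containing $A_i$, and let $C_i=[n]\setminus B_i\subseteq G_i$. Under (2), user $i$ can compute $X_{B_i}$ by running the users' decoders in turn. Hence (3) becomes

$$\mathbb E\log\frac1{\max_{x_{C_i}}\pi(x_{C_i}|Y,X_{B_i})}\le e_i.\tag{4}$$

This is automatic if $C_i=\emptyset$. Let $\mathcal M$ be the set of users subject to (3) with $C_i\neq\emptyset$. They all have $e_i>0$. We add a dummy index by setting $\mathcal M_0=\mathcal M\cup\{0\}$, $B_0=[n]$, $C_0=\emptyset$ and $e_0=0$.

**Privacy-Utility Tradeoff:** Replace each source by $t$ independent copies and each threshold by $td_i$. Let $\mathcal L_t^*$ be the infimum of (1) subject to (2) and (3) in the resulting system. The problem of [1] is to find $\mathcal L_1^*$. The *optimal leakage rate* is

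$$\lambda=\lim_{t\to\infty}\mathcal L_t^*/t,$$

and we show that this limit exists. In proofs about blocks, $X_j$ denotes the whole block and $p$ denotes the product distribution.

## III. Lower Bounds on the Privacy Leakage

We first recall the cost of (2) alone. We then prove the main converse and derive computable relaxations of it.

### A. Lower Bound Based on the Confusion Graph

Two realizations are *confusable* if, for some user $k$, they agree on $A_k$ and differ on $W_k$ [14]. Constraint (2) holds exactly when no output can arise from two confusable realizations.

Fixing $x_P$ gives a confusion graph $\Gamma_t(P)$ on $\mathcal X_Q^t$, which does not depend on the value fixed. Let $a_t$ be its independence number, and put

$$\beta_t=\log\frac{|\mathcal X_Q|^t}{a_t},\qquad \beta=\lim_{t\to\infty}\frac{\beta_t}{t}.$$

The limit exists by Fekete's lemma, since products of independent sets are independent.

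If each alphabet is identified with a cyclic group, translations are automorphisms of $\Gamma_t(P)$. Hence $2^{\beta_t}$ is its fractional chromatic number [15, Prop. 3.1.1], which is at least the clique number used in [1, Theorem 1]. The number $\beta$ is the broadcast rate of the index coding problem induced by $Q$ [3]. The next lemma is essentially known [5]–[7].

**Lemma 1.** *At block length $t$, the least leakage subject to (2) alone is $\beta_t$.*

*Proof.* Given $(y,x_P)$, at most $a_t$ values of $x_Q$ are possible. So for every $x_P$,

$$\sum_y\max_{x_Q}\pi(y|x)\ge \frac1{a_t}\sum_{y,x_Q}\pi(y|x)=2^{\beta_t}.$$

Averaging over $x_P$ gives the lower bound. To attain it, release $(X_P,X_Q-J)$, where $J$ is drawn independently and uniformly from a largest independent set. ∎

### B. Lower Bound Based on the Users' Guesses

We begin with a change of measure. It is an instance of the standard variational approach to Sibson's information; see [16].

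**Lemma 2.** *Let $(Y,V)$ have a distribution $\rho$ whose support lies in that of $\pi$. Then*

$$\mathcal L_{\max}\ge \mathbb E\log\frac1{p(V_Q)}-H(V_Q|Y,V_P)-D(\rho\|\pi).$$

*Proof.* Let $M(y,x_P)$ be the maximum in (1). Jensen's inequality gives

$$\mathcal L_{\max}\ge\mathbb E\log\frac{M(Y,V_P)}{\rho(Y,V_P)}\ge\mathbb E\log\frac{\pi(Y,V)}{p(V_Q)\rho(Y,V_P)}.$$

The last expression equals the stated bound. ∎

To keep track of the sources and all guesses together, we use the ground set

$$E=[n]\cup\{(i,j):i\in\mathcal M,\ j\in C_i\}.$$

For $i\in\mathcal M_0$, put $j^i=j$ if $j\in B_i$, and $j^i=(i,j)$ otherwise. We call these elements the *copies* of $j$. Write $S^i=\{j^i:j\in S\}$. A set function $h$ on $E$ induces the functions $h_i(S)=h(S^i)$ on $[n]$.

For a distribution $\nu$ on $\mathcal X_j$, let

$$c_j(\nu)=\sum_x\nu(x)\log\frac1{p_j(x)}=H(\nu)+D(\nu\|p_j).$$

**Definition 1.** Let $h$ be almost entropic on $E$. For $i\in\mathcal M_0$ and $j\in[n]$, let $\mu_{ij}$ be a distribution on $\mathcal X_j$, equal to $p_j$ when $j\in B_i$. The pair $(h,\mu)$ is *admissible* if, for all $i\in\mathcal M_0$,

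$$h_i(W_k|A_k)=0\quad(k\in[m]),\tag{5}$$

$$h_i(C_i|B_i)=0,\tag{6}$$

$$h_i(j)\le H(\mu_{ij})\quad(j\in[n]),\tag{7}$$

$$\sum_jD(\mu_{ij}\|p_j)\le e_i.\tag{8}$$

Define

$$F_i=\sum_{j\in Q}c_j(\mu_{ij})-h_i(Q|P)-e_i,\qquad \Psi=\min_{(h,\mu)\text{ admissible}}\ \max_{i\in\mathcal M_0}F_i.\tag{9}$$

The admissible set is convex and compact. It is nonempty, since it contains the pair $h=0$, $\mu_{ij}=p_j$.

**Theorem 1.** *For every system and every $t\ge1$,*

$$\mathcal L_t^*\ge\max\{\beta_t,\ t\Psi\}.$$

*Proof.* Lemma 1 gives the first term. For the second, fix a feasible mechanism and put $V^0=X$. For $i\in\mathcal M$, let $V^i$ agree with $X$ on $B_i$. On $C_i$, let it be a maximizer of $\pi(\cdot|Y,X_{B_i})$, with ties broken by a fixed rule.

Let $\rho_i$ be the distribution of $(Y,V^i)$. On its support, $\rho_i(y,x)=\pi(y,x_{B_i})$ and $\pi(y,x)>0$. So for $i\in\mathcal M$, the left side of (4) equals $D(\rho_i\|\pi)$. Since $\rho_0=\pi$, we obtain

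$$D(\rho_i\|\pi)\le te_i\qquad(i\in\mathcal M_0).\tag{10}$$

Attach the variable $V^i_j$ to the element $j^i$ of $E$. Let $h$ be $1/t$ times the entropy function of these variables conditioned on $Y$. It is almost entropic. Let $\mu_{ij}$ be the average of the $t$ single-letter marginals of $V_j^i$.

Every decoder is correct on the support of $\pi$, and hence on that of $\rho_i$. This gives (5). The guess is a function of $(Y,X_{B_i})$, which gives (6). Subadditivity and concavity of entropy give $H(V_j^i)\le tH(\mu_{ij})$, and hence (7). Finally, $\mathbb E\log(1/p(V_j^i))=tc_j(\mu_{ij})$, so

$$t\sum_jD(\mu_{ij}\|p_j)\le\mathbb E\log\frac1{p(V^i)}-H(V^i)\le D(\rho_i\|\pi),$$

where the second step is data processing. With (10), this gives (8).

Thus $(h,\mu)$ is admissible. Lemma 2 and (10) give $\mathcal L_{\max}\ge tF_i$ for every $i\in\mathcal M_0$. ∎

### C. Lower Bounds Based on Polymatroids and Rényi Entropy

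Define $\Psi_{\rm pm}$ by (5)–(9), but let the $h_i$ be arbitrary polymatroids on $[n]$ with $h_i(S)=h_0(S)$ for $S\subseteq B_i$. This is a finite convex program with at most $(m+1)2^n$ rank variables.

For a more explicit bound, put

$$\phi_i=\sup_{1<\alpha\le\infty}\Big\{H_\alpha(X_{C_i\cap Q})-\frac{\alpha}{\alpha-1}e_i\Big\},\qquad\phi=\max_{i\in\mathcal M_0}\phi_i.\tag{11}$$

Here $\alpha/(\alpha-1)=1$ at $\alpha=\infty$. Note that $\phi_0=0$.

We recall the quantity $\Lambda$ from [1]. For disjoint $S,T\subseteq[n]$, $\Lambda(S,T)$ is the minimum of $g(T^c)-g(T^c\setminus S)$ over polymatroids $g$ on $[n]$ such that

$$g(G\cup W)-g(G)=H(X_W)\quad\text{for all }k,\ W\subseteq W_k,\ G\subseteq(A_k\cup W)^c.\tag{12}$$

Any mechanism satisfying (2) has $I(X_S;Y|X_T)\ge\Lambda(S,T)$ [1, Lemma 3]. The bound of [1, Theorem 2] is

$$\Psi_{\rm L}=\max\Big\{\Lambda(Q,P),\ \max_{i:\,G_i\subseteq Q}\big[d_i+H(X_{W_i\cap Q})+\Lambda(A_i\cap Q,P)\big]\Big\},\tag{13}$$

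where $i$ ranges over users subject to (3). Our counterpart is

$$\Psi_{\rm R}=\max_{i\in\mathcal M_0}\big\{\Lambda(B_i\cap Q,B_i\cap P)+\phi_i\big\}.\tag{14}$$

**Theorem 2.** *For every system, $\Psi\ge\Psi_{\rm pm}\ge\Psi_{\rm R}\ge\Psi_{\rm L}$.*

Appendix A gives the proof.

*Remark 1.* The single order $\alpha=\infty$ already suffices to dominate (13). Finite orders can do much better for nonuniform sources. The bound (14) also covers users with $G_i\not\subseteq Q$, whose thresholds do not enter (13).

## IV. Privacy Mechanism Design

We now turn an admissible pair into a mechanism. The set of realizations consistent with an output will consist of layers. Layer $0$ contains typical realizations and carries almost all the probability. Layer $i$ has posterior weight about $2^{-te_i}$ and supplies user $i$ with one candidate for each value of its side information. The layers use disjoint symbols outside the closed sets $B_i$, which preserves exact decoding.

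The next lemma provides the shape of the layers. It is the construction of [11] (see also [10]), with a conditioning step that makes functional dependencies exact. The proof is in Appendix B.

**Lemma 3.** *Let $h$ be almost entropic on $E$, and let $\eta>0$. There are a set function $h'$ with $\max_S|h'(S)-h(S)|\le\eta$ and, for each $t$, a nonempty finite set $\mathcal T$ of tuples $u=(u_v:v\in E)$, whose projections $\mathcal T_S$ satisfy:*

1. *$\log|\mathcal T_S|=th'(S)+o(t)$.*
2. *For $S\subseteq S'$, each element of $\mathcal T_S$ has exactly $|\mathcal T_{S'}|/|\mathcal T_S|$ extensions in $\mathcal T_{S'}$.*
3. *If $h(S|T)=0$, then $u_T$ determines $u_S$ on $\mathcal T$.*

**Theorem 3.** *For every system, the optimal leakage rate exists and equals*

$$\lambda=\max\{\beta,\Psi\}.$$

*Proof.* By Theorem 1, only achievability remains.

*Step 1: Slack.* Take a minimizer in (9) and $\delta\in(0,1)$. Replace $h$ by $(1-\delta)h$ and $\mu_{ij}$ by $(1-\delta)\mu_{ij}+\delta p_j$. Put $e_i'=(1-\delta)e_i$. Conditions (5) and (6) persist. Concavity of entropy and convexity of relative entropy give

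$$h_i(j)\le H(\mu_{ij})-\delta H(p_j),\qquad \kappa_i:=\sum_jD(\mu_{ij}\|p_j)\le e_i'.$$

For $v=j^i$, write $\mu_v=\mu_{ij}$. Apply Lemma 3 with $0<\eta<\delta\min_jH(p_j)$. Then $h'(v)<H(\mu_v)$ for all $v\in E$. Below, $\delta$ is fixed, and all $o(t)$ terms are uniform over realizations and outputs.

*Step 2: Symbols.* For each source $j$, we assign pairwise disjoint sets $\mathcal S_v\subseteq\mathcal X_j^t$ to its copies $v$.

The copies $v=(i,j)$ receive distinct type classes whose types converge to $\mu_v$. Distinct choices are possible for large $t$, because $|\mathcal X_j|\ge2$.

The copy $v=j$ receives all remaining sequences whose type is within $t^{-1/3}$ of $p_j$. Any single type class has probability $O(t^{-1/2})$, so $\Pr(X_j\in\mathcal S_j)\to1$.

For every copy $v$ of $j$, the usual type estimates give

$$|\mathcal S_v|=2^{tH(\mu_v)+o(t)},\qquad p(x_j)=2^{-tc_j(\mu_v)+o(t)}\quad(x_j\in\mathcal S_v).\tag{15}$$

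Put $\mathcal S^i=\prod_j\mathcal S_{j^i}$. These sets are pairwise disjoint, since $C_i\ne\emptyset$ for $i\in\mathcal M$.

*Step 3: The mechanism.* Let $\Sigma$ be the set of all tuples $\sigma=(\sigma_v:v\in E)$ of injections $\sigma_v:\mathcal T_v\to\mathcal S_v$. By Step 1, it is nonempty for large $t$. Define layer $i$ of $\sigma$ by

$$I_\sigma^i=\big\{(\sigma_{j^i}(u_{j^i}))_{j\in[n]}:u\in\mathcal T\big\}\subseteq\mathcal S^i.$$

Its size is $N_i=|\mathcal T_{[n]^i}|$. Permutations of the sets $\mathcal S_v$ preserve $\Sigma$ and act transitively on $\mathcal S^i$. Hence every $x\in\mathcal S^i$ lies in $I_\sigma^i$ for exactly $|\Sigma|N_i/|\mathcal S^i|$ tuples $\sigma$.

Given $x\in\mathcal S^i$, with probability $\theta_i=2^{-t(e_i'-\kappa_i)}$ the curator releases a uniformly chosen $\sigma$ such that $x\in I_\sigma^i$. Note that $\theta_i\le1$ and $\theta_0=1$. Otherwise, and whenever $x$ lies in no $\mathcal S^i$, it uses the mechanism of Lemma 1 on a separate output alphabet.

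By (15), for $x\in I_\sigma^i$,

$$\pi(\sigma,x)=\frac{p(x)\,\theta_i\,|\mathcal S^i|}{|\Sigma|N_i}=\frac{2^{-te_i'+o(t)}}{|\Sigma|N_i}.\tag{16}$$

*Step 4: Decoding.* Outputs of the mechanism of Lemma 1 satisfy (2). For an output $\sigma$, let $x\in I_\sigma^i$ and $x'\in I_\sigma^{i'}$ come from $u,u'\in\mathcal T$, and suppose they agree on $A_k$. Disjointness and injectivity give $j^i=j^{i'}$ and $u_{j^i}=u'_{j^i}$ for all $j\in A_k$.

If $i=i'$, then (5) and Lemma 3(3) give $x_{W_k}=x'_{W_k}$.

If $i\ne i'$, the equalities $j^i=j^{i'}$ force $A_k\subseteq B_i\cap B_{i'}$. Both sets are closed, so $W_k\subseteq B_i\cap B_{i'}$. Condition (5) for $h_0$ gives $u_{W_k}=u'_{W_k}$, and again $x_{W_k}=x'_{W_k}$. Thus (2) holds.

*Step 5: Guessing.* Fix $i\in\mathcal M$, and write $B=B_i$ and $C=C_i$. Let

$$\gamma=\max_{x_C}\pi(x_C|Y,X_B),\qquad\mathcal E=\{X\in\mathcal S^0\}.$$

Then $\Pr(\mathcal E)\to1$. On $\mathcal E$, the output is some $\sigma$, and $X\in I^0_\sigma$ comes from some $u\in\mathcal T$. The same $u$ gives a point of $I_\sigma^i$ that agrees with $X$ on $B$. By (16),

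$$1/\gamma\le\pi(Y,X_B)\,|\Sigma|N_i\,2^{te_i'+o(t)}\quad\text{on }\mathcal E.\tag{17}$$

By (6) and Lemma 3(3), $N_i=|\mathcal T_B|$. By Lemma 3(2), each $x_B$ then has at most $N_0/N_i$ extensions in $I_\sigma^0$. So (16) for layer $0$ gives

$$\Pr(Y=\sigma,X_B=x_B\mid\mathcal E)\le\frac{2^{o(t)}}{|\Sigma|N_i}.\tag{18}$$

Since $\sum_{\sigma,x_B}\pi(\sigma,x_B)\le1$, inequalities (17) and (18) imply $\mathbb E[1/\gamma\mid\mathcal E]\le2^{te_i'+o(t)}$. Outside $\mathcal E$, we use $1/\gamma\le|\mathcal X_C|^t$. Jensen's inequality gives

$$\mathbb E\log(1/\gamma)\le te_i'+o(t)+\Pr(\mathcal E^c)\,t\log|\mathcal X_C|.$$

Since $e_i'<e_i$, this is at most $te_i$ for large $t$. Thus the block form of (4) holds.

*Step 6: Leakage.* The outputs of Lemma 1 contribute at most $2^{\beta_t}$ to the sum in (1), since their transition probabilities have only been reduced.

For an output $\sigma$, bound the maximum over $x_Q$ by the sum of the maxima over the layers. Layer $i$ contains $|\mathcal T_{P^i}|$ values of $x_P$. Using (15) and (16) and summing over $\sigma$, we get

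$$2^{\mathcal L_{\max}}\le2^{\beta_t}+\sum_{i\in\mathcal M_0}\frac{|\mathcal T_{P^i}|}{N_i}\,2^{t(\sum_{j\in Q}c_j(\mu_{ij})-e_i')+o(t)}.$$

By Lemma 3(1), $|\mathcal T_{P^i}|/N_i=2^{-th_i'(Q|P)+o(t)}$. Therefore

$$\limsup_{t\to\infty}\frac{\mathcal L^*_t}t\le\max\Big\{\beta,\ \max_{i\in\mathcal M_0}\Big[\sum_{j\in Q}c_j(\mu_{ij})-h_i'(Q|P)-e_i'\Big]\Big\}.$$

As $\delta\to0$, the inner maximum tends to $\Psi$. ∎

Without guessing constraints, $\lambda=\beta$. So an explicit formula for all systems would include a solution of the index coding problem. The guessing constraints, however, can be accounted for explicitly up to a factor of two. Let $\Psi_0$ be the value of $\Psi$ when all constraints (3) are waived.

**Theorem 4.** *For every system,*

$$\max\{\beta,\phi\}\le\lambda\le\max\{\beta,\Psi_0+\phi\}\le\beta+\phi.$$

*In particular, $\lambda\le2\max\{\beta,\phi\}$, whatever the number of users.*

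Appendix C gives the proof. The following exact evaluations are proved in Appendix D.

**Corollary 1.** *For a normalized system, the following hold.*

*(a) If every $W_i$ is empty, then $\lambda=\phi$.*

*(b) If $m=1$ and $\mathcal M=\{1\}$, then*

$$\lambda=\max\{\log|\mathcal X_{W_1\cap Q}|,\ H(X_{W_1\cap Q})+\phi_1\}.$$

*(c) Suppose that at most three sources lie outside $K=P\cap\bigcap_{i\in\mathcal M_0}B_i$, as is the case when $n\le3$. Then $\lambda=\max\{\beta,\Psi_{\rm pm}\}$. Moreover, $\beta=\log|\mathcal X_Q|-\max_h h(Q|P)$, where $h$ ranges over polymatroids on $[n]$ with $h(W_k|A_k)=0$ and $h(j)\le\log|\mathcal X_j|$ for all $k,j$.*

## V. Concluding Remarks

We compare the bounds on three small systems.

**Example 1 (an unbounded gap).** Take one source and one user, with $A_1=W_1=P=\emptyset$ and $d_1=d\in(0,1)$. The source has one letter of probability $1/2$ and $N$ letters of probability $1/(2N)$. Then $\beta_t=0$, $\Psi_{\rm L}=d$ and $e_1=1-d$.

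Let $\nu$ put mass $q$ on the $N$ light letters. Then $c_1(\nu)=1+q\log N$ and $D(\nu\|p_1)\ge1-H_b(q)$, where $H_b$ is the binary entropy. Equality holds when the mass is spread evenly. Corollary 1(a) and identity (19) in Appendix A give

$$\lambda=\Psi_{\rm R}=d+H_b^{-1}(d)\log N,$$

with $H_b^{-1}$ taking values in $[0,1/2]$. By Theorems 1 and 2, this is also a one-shot lower bound. Its ratio to the best earlier bound tends to infinity with $N$.

**Example 2 (a gap for uniform sources).** Take three uniform bits and $P=\emptyset$. User 1 has $A_1=\{1\}$, $W_1=\emptyset$ and $d_1=1$. Users $k=2,3$ have $A_k=\{k\}$, $W_k=\{1\}$ and $d_k=0$, so their constraints (3) may be waived.

The outputs $X_1$ and $(X_1\oplus X_2,X_1\oplus X_3)$ both satisfy (2). They show that $\beta_t\le t$, $\Lambda([3],\emptyset)\le1$ and $\Lambda(\{j\},\emptyset)=0$ for each $j$. Hence the best earlier bound is one bit per letter.

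In the program for $\Psi_{\rm pm}$, submodularity and (5) give

$$h_0(1)+h_0([3])\le h_0(\{1,2\})+h_0(\{1,3\})=h_0(2)+h_0(3)\le2.$$

Since $F_0=3-h_0([3])$ and $F_1=2-h_0(1)$, we get $\Psi_{\rm pm}\ge3/2$.

To attain this value, average two entropy functions on $E$. In the first, all elements equal one uniform bit. In the second, elements $2$ and $3$ are independent uniform bits and all others are constant. With $\mu_{ij}=p_j$, this gives $F_0=F_1=3/2$. So $\lambda=3/2$.

**Example 3 (a key that the adversary knows).** Add a fourth uniform bit to Example 2, known to users 2 and 3 and to the adversary. Set $d_1=2$, so that $e_1=1$ as before.

If $X_4$ can be read from the output, the mechanism is feasible for Example 2 with the same leakage, with $X_4$ serving as internal randomness. It therefore leaks at least $3/2$ bits per letter.

Nevertheless, $\lambda=1$. Let elements $1$, $4$, $(1,2)$ and $(1,3)$ of $E$ equal one uniform bit. Let elements $2$ and $3$ be two further independent uniform bits, and let $(1,4)$ be constant. With $\mu_{ij}=p_j$, this is admissible and has $F_0=F_1=1$. Also $\beta=1$, since releasing $X_1$ satisfies (2) and varying $x_1$ alone gives a clique.

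So disclosing what the adversary already knows can be strictly suboptimal. By the proof of Lemma 1, this cannot happen under decoding constraints alone.

Our mechanism is optimal only to first order in the block length. It remains open to determine the size of the $o(t)$ term, and to find larger classes for which $\Psi=\Psi_{\rm pm}$.

## Appendix A: Proof of Theorem 2

The first inequality holds because $\Psi_{\rm pm}$ is a relaxation of $\Psi$.

*A formula for $\phi_i$.* For $s>0$, the Gibbs variational principle gives

$$\min_\nu\{c_j(\nu)+sD(\nu\|p_j)\}=-s\log\sum_xp_j(x)^{1+1/s}=H_{1+1/s}(X_j).$$

For $s=0$, the minimum is $H_\infty(X_j)$. With $\alpha=1+1/s$, Lagrange duality gives, for $i\in\mathcal M$,

$$\phi_i=\min\Big\{\sum_{j\in C_i\cap Q}c_j(\nu_j):\sum_{j\in C_i\cap Q}D(\nu_j\|p_j)\le e_i\Big\}-e_i.\tag{19}$$

There is no duality gap, because $e_i>0$ makes $\nu_j=p_j$ strictly feasible. For $i=0$, (19) is trivial.

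*The second inequality.* Take a feasible point of the program for $\Psi_{\rm pm}$. As in the duality between index coding and distributed storage [17], put

$$g(S)=H(X_S)-h_0([n])+h_0(S^c).$$

This function is submodular and vanishes on $\emptyset$. It is monotone because $h_0(j)\le H(X_j)$. For $W$ and $G$ as in (12), we have $A_k\subseteq G^c\setminus W$. Thus (5) gives

$$g(G\cup W)-g(G)=H(X_W)-h_0(W|G^c\setminus W)=H(X_W).$$

So $g$ is feasible for $\Lambda$, and

$$\Lambda(S,T)\le g(T^c)-g(T^c\setminus S)=H(X_S)-h_0(S|T).\tag{20}$$

By (6) and monotonicity,

$$h_i(Q|P)=h_i(B_i)-h_i(P)\le h_0(B_i\cap Q\,|\,B_i\cap P).$$

Consequently,

$$F_i\ge\big[H(X_{B_i\cap Q})-h_0(B_i\cap Q\,|\,B_i\cap P)\big]+\Big[\sum_{j\in C_i\cap Q}c_j(\mu_{ij})-e_i\Big].$$

By (20), the first bracket is at least $\Lambda(B_i\cap Q,B_i\cap P)$. By (8) and (19), the second is at least $\phi_i$.

*The third inequality.* The normalization in Section II cannot decrease (13). It adds constraints on $g$, and it replaces a term $d_i=H_\infty(X_{G_i})$ by $H(X_{G_i})$. So it suffices to treat normalized systems.

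Let user $i$ be subject to (3), with $G_i\subseteq Q$. Then $P\subseteq B_i$ and $C_i\subseteq Q$. Build $B_i$ from $A_i$ one element at a time, each time adding some $j\in W_k$ with $A_k$ contained in the current set $S$. If $j\in Q$, then (12) gives

$$g(Q\setminus S)-g(Q\setminus(S\cup\{j\}))=H(X_j)$$

for every feasible $g$. Summing and minimizing over $g$, we obtain

$$\Lambda(B_i\cap Q,P)=\Lambda(A_i\cap Q,P)+H(X_{W_i\cap Q})+H(X_{G_i\cap B_i}).$$

Also $d_i=H_\infty(X_{G_i\cap B_i})+H_\infty(X_{C_i})-e_i$. Hence the term of user $i$ in (13) is at most

$$\Lambda(B_i\cap Q,P)+H_\infty(X_{C_i})-e_i.$$

If $i\in\mathcal M$, this is at most term $i$ of (14). Otherwise $C_i=\emptyset$, and it is at most $\Lambda(Q,P)$, which is term $0$ of (14). ∎

## Appendix B: Proof of Lemma 3

Choose a finite-valued random vector $U$ whose entropy function is within $\epsilon\in(0,1)$ of $h$. Consider a pair $(S,T)$ with $h(S|T)=0$. List the values of $U_S$ in decreasing order of conditional probability given $U_T$, and let $Z_{S,T}$ be the position of $U_S$ in this list.

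Then $(U_T,Z_{S,T})$ determines $U_S$. The value in position $z$ has conditional probability at most $1/z$, so

$$\mathbb E\log Z_{S,T}\le H(U_S|U_T)\le2\epsilon.$$

Apply Gibbs' inequality against the distribution $z^{-s}/\zeta(s)$ on the positive integers, with $s=\epsilon^{-1/2}$. This gives

$$H(Z_{S,T})\le2\sqrt\epsilon+\log\zeta(\epsilon^{-1/2}),$$

which tends to zero with $\epsilon$.

Let $Z$ collect the finitely many variables $Z_{S,T}$, and put $h'(S)=H(U_S|Z)$. Then $|h'(S)-h(S)|\le\epsilon+H(Z)\le\eta$ for small $\epsilon$.

Fix sequences $(z^t,u^t)$ that use only letters in the support of $(Z,U)$ and whose joint types converge to its distribution. Let $\mathcal T$ be the orbit of $u^t$ under the permutations of the $t$ positions that fix $z^t$.

Each $\mathcal T_S$ is a conditional type class, which gives property 1. The group acts transitively on each $\mathcal T_S$ and commutes with projections, which gives property 2. If $h(S|T)=0$, then $u_T$ and the fixed sequence $z^t$ determine $u_S$ letter by letter, which gives property 3. ∎

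## Appendix C: Proof of Theorem 4

The first inequality follows from Theorems 2 and 3, since $\Lambda\ge0$. Theorem 1 and Lemma 1, applied with all constraints (3) waived, give $t\Psi_0\le\beta_t$. Hence $\Psi_0\le\beta$, which gives the last inequality. By Theorem 3, it remains to show that $\Psi\le\Psi_0+\phi$.

We use the strong functional representation lemma [12, Theorem 1 and Eq. (1)]. For finite-valued $(U,V)$, it provides a finite-valued $Z$, independent of $U$, such that $V$ can be written as a function of $(U,Z)$ and

$$H(V|Z)\le I(U;V)+\log(I(U;V)+1)+4.$$

Let $f$ be an almost entropic function on $[n]$ that attains $\Psi_0$. Replacing it by $f(\cdot|P)$ preserves admissibility and the objective. So assume that $f(P)=0$. For $i\in\mathcal M$ and $j\in C_i$, put

$$S_{ij}=B_i\cup[j-1],\qquad b_{ij}=f(j)-f(j|S_{ij}).$$

Then $0\le b_{ij}\le H(X_j)$, and $b_{ij}=0$ for $j\in P$. By the chain rule,

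$$\sum_{j\in C_i}b_{ij}\le H(X_{C_i\cap Q})-f(C_i|B_i).\tag{21}$$

*Choice of $h$.* For each integer $N$, take $U=(U_1,\dots,U_n)$ with entropy function within $1$ of $Nf$. Apply the lemma to each pair $(U_{S_{ij}},U_j)$, obtaining a function $\psi_{ij}$ and a distribution for a seed $Z_{ij}$. Draw all seeds independently of each other and of $U$, and let $Z$ collect them.

Put $U^0=U$ and $U^i_{B_i}=U_{B_i}$. For $j\in C_i$ in increasing order, put

$$U^i_j=\psi_{ij}(U^i_{S_{ij}},Z_{ij}).$$

By induction, $U^i$ has the same distribution as $U$, and

$$H(U_j^i|Z)\le H(U_j^i|Z_{ij})\le Nb_{ij}+O(\log N).$$

Attach $U_j^i$ to $j^i$. Divide the entropy function of these variables, conditioned on $Z$, by $N$. The resulting functions are bounded as $N\to\infty$. Let $h$ be a limit point.

Then $h$ is almost entropic, and $h_0=f$ because $Z$ is independent of $U$. Condition (5) holds because

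$$H(U^i_{W_k}|U^i_{A_k},Z)\le H(U_{W_k}|U_{A_k})\le2.$$

Condition (6) holds by construction. Also $h_i(j)\le b_{ij}$ for $j\in C_i$. In particular, $h_i(P)=0$, and so $h_i(Q|P)=f(B_i)$.

*Choice of $\mu$.* Fix $i\in\mathcal M$. Put $\mu_{ij}=p_j$ for $j\notin C_i\cap Q$, and let $(\nu_j)$ attain (19). For $j\in C_i\cap Q$, put $\mu_{ij}=\nu_j$ if $H(\nu_j)\ge b_{ij}$. Otherwise, take $\mu_{ij}$ on the segment from $\nu_j$ to $p_j$ with $H(\mu_{ij})=b_{ij}$.

In both cases, (7) holds and $D(\mu_{ij}\|p_j)\le D(\nu_j\|p_j)$. So (8) holds, and $c_j(\mu_{ij})\le c_j(\nu_j)+b_{ij}$. Using (19) and (21),

$$F_i\le H(X_{B_i\cap Q})+\phi_i+\sum_{j\in C_i}b_{ij}-f(B_i)\le H(X_Q)-f([n])+\phi_i=\Psi_0+\phi_i.$$

Finally, $F_0=\Psi_0$. ∎

## Appendix D: Proof of Corollary 1

(a) Here $\beta=0$, so Theorem 4 gives the claim.

(b) An independent set of $\Gamma_t(P)$ allows one value of $x_{W_1\cap Q}$ for each value of $x_{A_1\cap Q}$. So $\beta=\log|\mathcal X_{W_1\cap Q}|$.

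The choice $h(S)=H(X_{S\setminus W_1})$ gives $\Psi_0\le H(X_{W_1\cap Q})$. Theorem 4 then gives the upper bound. Monotonicity and (12), with $G=C_1$ and $W=W_1\cap Q$, give $\Lambda(B_1\cap Q,B_1\cap P)\ge H(X_{W_1\cap Q})$. Theorems 2 and 3 then give the lower bound.

(c) Take polymatroids $h_i$ that are feasible for $\Psi_{\rm pm}$. Since $K\subseteq P\cap B_i$, replacing each by $h_i(\cdot|K)$ preserves the constraints and every $F_i$. So they may be regarded as polymatroids on at most three elements, with the elements of $K$ represented by constants. We show that they are induced by one almost entropic function on $E$.

Every polymatroid on at most three elements is a nonnegative combination of the functions $\min\{1,|S\cap T|\}$, for nonempty $T$, and $\min\{2,|S|\}$ [13]. Each of these is the entropy function of linear forms in independent uniform bits. The coefficient vectors for which $h_i=h_0$ on subsets of $B_i$, for all $i$, form a rational polyhedral cone. This cone is generated by integer vectors. Since almost entropic functions form a convex cone, it suffices to treat integer coefficients.

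In that case, $h_i$ is the entropy function of a tuple $U^i$ of linear maps of a uniform binary vector. For $i\in\mathcal M$, the set $B_i\setminus K$ has at most two elements. After its two alphabets are relabeled, a pair of such linear maps has the form $((R_0,R_1),(R_0,R_2))$. Here $R_0,R_1,R_2$ are independent uniform strings whose lengths are fixed by the entropies. A single such map is uniform on its range.

So, after relabeling, $U^i_{B_i}$ and $U^0_{B_i}$ have the same distribution. Draw $U^0$, and then draw each $U^i$ conditionally on $U^i_{B_i}=U^0_{B_i}$. This gives the required function on $E$. Hence $\Psi=\Psi_{\rm pm}$.

To evaluate $\beta$, note that it does not depend on the source distributions. Let $\Psi^{\rm u}$ be the value of $\Psi_0$ for uniform sources. Appendix C gives $\Psi^{\rm u}\le\beta$.

Conversely, run the construction of Theorem 3 for uniform sources with (3) waived. Each nonempty slice of $I_\sigma^0$ with $x_P$ fixed is an independent set of $\Gamma_t(P)$ of size $2^{th_0'(Q|P)+o(t)}$. Letting $t\to\infty$ and then $\delta\to0$ gives $\beta\le\Psi^{\rm u}$.

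For this system, $K=P$ and $|Q|\le3$. So $\Psi^{\rm u}$ equals its polymatroid relaxation, which is the stated linear program. ∎
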